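\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hw}{\hat{w}}
\newcommand{\hl}{\hat{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\newcommand{\nosection}[1]{\medskip\noindent\textbf{#1.}}

\title{Client Leverage Controls Generalization in\\ Distributionally Robust Federated Learning with Local Mixup}
\author{Claude}
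\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust federated learning with local mixup (DRFLM) trains one model against the worst of $N$ clients. For generalized linear models, Wu et al.\ bound its generalization gap with a complexity term $\sqrt{H_j/N_j}$. Here $N_j$ is the sample size of client $j$, and $H_j$ measures covariance heterogeneity and can be infinite.

We replace this term by $h_j/N_j$, where $h_j$ is the \emph{leverage} of client $j$ at the learned mixture weights. The leverage is computed from the training data. It is at most the rank of the client's own features, and its expectation is at most $H_j$. When the weighted covariance is invertible, the leverages of all clients together sum to at most the dimension $d$. With $n$ samples per client, the average absolute gap of a client is $O(\sqrt{\log N/n}+d/(Nn))$ under arbitrary heterogeneity, which is informative even for $n\ll d$. The bounds hold with high probability for the minimum-norm minimizer of the exact mixup objective, for every mixing law, and without a well-specified model. We also prove lower bounds that match the resulting worst-client rate up to constants.
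\end{abstract}

\section{Introduction}

Federated learning lets several organizations fit a common model while each keeps its own data. Their distributions often differ, and a model with a small average loss may serve some of them badly. A standard response is to minimize the largest client loss \cite{mohri,deng}. Since this objective is sensitive to noisy labels, Wu et al.\ \cite{wu} proposed DRFLM, in which each client applies mixup \cite{mixup} to its local data.

Their main theorem bounds the worst-client population loss of a generalized linear model by its worst-client training loss, a confidence term $\sqrt{\log(N/\delta)/N_j}$, and a complexity term proportional to\footnote{This is the form obtained in the proof and used in the discussion of \cite[Theorem 1]{wu}. The displayed statement there has an additional factor $N_j^{-1/2}$ and a second sum over clients, which the proof does not produce.}
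\begin{equation}\label{eq:old}
\sqrt{H_j/N_j},\qquad H_j=\E\Big[\sup_{\lambda\in\Lambda}\tr\big(\hS_\lambda^\dagger\hS_j\big)\Big].
\end{equation}
Here $\hS_j$ is the empirical second-moment matrix of client $j$, $\hS_\lambda=\sum_i\lambda_i\hS_i$, and $\Lambda$ is the simplex. The theorem is a uniform bound over $\W_r=\{w:\min_\lambda w^\top\hS_\lambda w\le r\}$. It is connected to the trained model through a second-order approximation of mixup \cite{zhang}.

Two questions remain. The first is whether heterogeneity really has the cost that $H_j$ suggests. The second is whether a client gains anything from the data of the others: even for identically distributed clients, \eqref{eq:old} is at best the square-root rate of a client that trains alone.

We answer both through the leverage $h_j=\hl_j\tr(\hS_{\hl}^{-1}\hS_j)$, where $\hl$ is the weight vector selected by the min--max problem (Definition~\ref{def:lev} covers singular matrices). Treating the constants of the loss as fixed, our results are as follows.
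(1) Every client has generalization gap $O(\sqrt{\log(N/\delta)/N_j}+h_j/N_j)$ under exact mixup (Theorem~\ref{thm:main}). Since $\E h_j\le H_j$, the new complexity term is at most the square of \eqref{eq:old} in expectation.
(2) The clients share the cost of the dimension. With $n$ samples each, any $m$ clients have an average complexity term of at most $d/(mn)$ (Corollary~\ref{cor:pool}).
(3) With local ranks at most $k$, the worst-client rate is $\sqrt{\log(N/\delta)/n}+k/n$, and this is sharp in $N,\delta,n$ and $k$. No bound that is uniform over $\W_r$ can achieve it (Theorem~\ref{thm:lower}).

\section{Framework}

\subsection{Notation}
There are $N\ge2$ clients. Client $j$ holds $N_j$ samples $z_{j,i}=(x_{j,i},y_{j,i})\in\R^d\times\R$ from a law $P_j$ with $\E\|x\|_2^2<\infty$. All samples are independent. We write
\[
\Sigma_j=\E_{P_j}xx^\top,\qquad \hS_j=\frac1{N_j}\sum_i x_{j,i}x_{j,i}^\top,\qquad \|w\|_M^2=w^\top Mw,
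\]
and $M^\dagger$ for the pseudo-inverse. The letters $C,c$ denote positive universal constants that may change between occurrences.

The loss is $f(w;x,y)=\mu(w^\top x)-y\,w^\top x$. The population and training losses of client $j$ are
\[
R_j(w)=\E_{P_j}f(w;z),\qquad f_j(w)=\frac1{N_j}\sum_i f(w;z_{j,i}).
\]

\begin{assumption}\label{as}
The parameter set $\W\subset\R^d$ is compact and convex, and contains $0$. There are $B,K,L>0$ such that, almost surely under every $P_j$, for all $w\in\W$ and $|u|\le B$,
\[
|w^\top x|\le B,\qquad |\mu'(u)-y|\le L,\qquad \mu''(u)\ge 1/K .
\]
\end{assumption}

This covers logistic regression and least squares with bounded labels. The normalization $\|x\|_2,\|w\|_2\le1$ of \cite{wu} gives $B=1$. The labels need not follow the model, so arbitrary bounded label noise is allowed. Since $2B/K\le\mu'(B)-\mu'(-B)\le2L$, we always have $B\le KL$.

\subsection{Optimization Objective}
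Fix any law $\nu$ on $[0,1]$. The exact local mixup loss is
\[
\tilde f_j(w)=\frac1{N_j^2}\sum_{i,l}\E_{\gamma\sim\nu}\,f\big(w;\gamma z_{j,i}+(1-\gamma)z_{j,l}\big).
\]
We allow an optional ridge parameter $\rho\ge0$ and consider
\begin{equation}\label{eq:obj}
\min_{w\in\W}\max_{\lambda\in\Lambda}\sum_j\lambda_j\hat F_j(w),\qquad \hat F_j(w)=\tilde f_j(w)+\frac{\rho}{4K}\|w\|_2^2 .
\end{equation}
With $\rho=0$, this is the DRFLM objective when $\nu$ is a Beta law or a point mass. The choice $\gamma\equiv1$ gives the objective without mixup of \cite{mohri,deng}.

Throughout, $\hw$ is the minimizer of \eqref{eq:obj}. \emph{If there are several, $\hw$ is the one of least Euclidean norm.} An \emph{optimal weight vector} $\hl$ is any maximizer of $\lambda\mapsto\min_{w\in\W}\sum_j\lambda_j\hat F_j(w)$ over $\Lambda$.

\subsection{Client Leverage}
\begin{definition}\label{def:lev}
Let $Q=\hS_{\hl}+\rho I$. The leverage of client $j$ is
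\[
h_j=\hl_j\tr\big(Q^\dagger\hS_j\big)+\big[\rank(Q+\hS_j)-\rank Q\big].
\]
\end{definition}
The first term is the trace of client $j$'s block in the hat matrix of $\hl$-weighted ridge regression. The bracket vanishes if $\hl_j>0$ or if $Q$ is invertible. Otherwise it counts the directions that client $j$ observes and the positively weighted clients do not. We have
\begin{equation}\label{eq:lev1}
h_j\le\rank\hS_j,\qquad k_j:=\E\rank\hS_j\le\min\{H_j,\ \rank\Sigma_j,\ N_j\}.
\end{equation}
The first inequality follows from $\hl_j\hS_j\preceq Q$ if $\hl_j>0$, and from subadditivity of rank if $\hl_j=0$. For $k_j\le H_j$, take $\lambda$ in \eqref{eq:old} to be the $j$-th vertex. Moreover,
\begin{equation}\label{eq:lev2}
\sum_jh_j=\tr\big(Q^{-1}\hS_{\hl}\big)\le\rank\Big(\sum_j\hS_j\Big)\le d\qquad\text{if $Q$ is invertible.}
\end{equation}

\section{Theoretical Analysis}

\subsection{Theoretical Motivation}
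\begin{example}
Suppose that, with positive probability, a feature vector of client $j$ lies outside the span of the features of some client $i$. On that event there is $u$ with $\hS_iu=0$ and $u^\top\hS_ju>0$. For $\lambda$ supported on $\{i,j\}$ with $\lambda_j>0$,
\[
\tr\big(\hS_\lambda^\dagger\hS_j\big)\ge\frac{u^\top\hS_ju}{u^\top\hS_\lambda u}=\frac1{\lambda_j}.
\]
Hence $H_j=\infty$. This happens for two clients with constant features $e_1$ and $e_2$, although both leverages are at most $1$. It also happens for identically distributed clients whose features have a density, as soon as $N_i<d$.
\end{example}

The supremum in $H_j$ is driven by weights that nearly ignore client $j$. But a model that nearly ignores a client has little opportunity to overfit its sample. The factor $\hl_j$ in the leverage accounts for this.

\subsection{Generalization Guarantee}

\begin{theorem}[Leverage bound]\label{thm:main}
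Let Assumption~\ref{as} hold, and fix $\nu$, $\rho\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every client $j$, every optimal weight vector $\hl$, and every $r>0$ with $\hw^\top\hS_j\hw\le r\le K^2L^2$,
\begin{equation}\label{eq:main}
\big|R_j(\hw)-f_j(\hw)\big|\le C\left(L\sqrt{\frac{r\,\ell_r}{N_j}}+KL^2\,\frac{h_j+\ell_r}{N_j}\right),\qquad \ell_r=\log\frac{NK^2L^2}{r\delta}.
\end{equation}
\end{theorem}

The value $r=B^2$ is always admissible, and we write $\ell=\ell_{B^2}$. Apart from its effect on $h_j$, the dimension does not appear, even in a logarithm.

The difficulty is that the min--max objective may have no curvature in the directions that matter to client $j$, and that $\hl$ depends on all the data. The proof in Appendix~\ref{app:upper} has three steps.

\nosection{Step 1: leave one client out}
Fix the data of all clients other than $j$. They determine a nested, one-parameter family of convex sets, and $\hw$ minimizes $\hat F_j$ over one member of it. On that member, $\hat F_j$ grows quadratically away from $\hw$ in the seminorm given by $Q/\hl_j$.

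\nosection{Step 2: localize}
Because the family is nested, concentration holds for all its members at once. The quadratic growth then shows that the gap of $\hw$ is within about $h_j/N_j$ of the gap of a population minimizer over a member of the family.

\nosection{Step 3: chain along the path}
The population minimizers form a path that is $\frac12$-H\"older as a function of the loss value. The empirical process on such a path has a dimension-free bound.

\medskip
The first corollary has the form of \cite[Theorem 1]{wu}. Recall that a maximum over $\Lambda$ is a maximum over clients.

\begin{corollary}[Worst client]\label{cor:worst}
With probability at least $1-\delta$,
\begin{equation}\label{eq:worst}
\max_jR_j(\hw)\le\max_jf_j(\hw)+C\max_j\left(LB\sqrt{\frac{\ell}{N_j}}+KL^2\,\frac{k_j+\ell}{N_j}\right),
\end{equation}
where $k_j\le\min\{H_j,\rank\Sigma_j\}$. If $\gamma\equiv1$ and $\rho=0$, the same holds with $\min_{w\in\W}\max_jR_j(w)$ in place of $\max_jf_j(\hw)$.
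\end{corollary}

For fixed $B,K,L$, a gap of $\varepsilon$ therefore requires $O(k_j/\varepsilon+\log(N/\delta)/\varepsilon^2)$ local samples. The bound \eqref{eq:old} asks for $(H_j+\log(N/\delta))/\varepsilon^2$.

Corollary~\ref{cor:worst} uses only $h_j\le\rank\hS_j$. The sum rule \eqref{eq:lev2} gives a gain that local ranks cannot express.

\begin{corollary}[Clients share the dimension]\label{cor:pool}
Let $N_j=n$ for all $j$, and let $d_0=\rank(\sum_j\Sigma_j)\le d$. With probability at least $1-\delta$, every nonempty set $J$ of clients satisfies
\begin{equation}\label{eq:pool}
\frac1{|J|}\sum_{j\in J}\big|R_j(\hw)-f_j(\hw)\big|\le C\left(LB\sqrt{\frac{\ell}{n}}+KL^2\Big(\frac{d_0}{|J|\,n}+\frac{\ell}{n}\Big)\right).
\end{equation}
If each client's law is shared by at least $m$ clients, then on the same event $\max_jR_j(\hw)-\max_jf_j(\hw)$ is at most the right side with $|J|=m$.
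\end{corollary}

Inequality \eqref{eq:pool} requires neither an invertible $Q$ nor any similarity between clients. The absolute values are inside the sum, so the gain does not come from cancellation. For identically distributed clients, the worst-client complexity term is $\rank(\Sigma)/(Nn)$, compared with $\sqrt{\rank(\Sigma)/n}$ in \cite{wu}.

\nosection{Scope}
The results hold for every mixing law, including no mixing. The rate therefore comes from the curvature of the loss and the min--max structure, and mixup preserves it. A fixed embedding $g(x)$ may replace $x$, but trained hidden layers are not covered.

If $\|x\|_2,\|w\|_2\le1$, the usual norm-based Rademacher bound already gives a gap of $O(L\sqrt{\log(N/\delta)/N_j})$. In that special case \eqref{eq:main} improves on it when $r$ is small and $h_j\ll\sqrt{N_j}$. Assumption~\ref{as} bounds only the predictions, and then no dimension-free bound exists (Theorem~\ref{thm:lower}).

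For approximate solutions, let $\rho>0$ and $\|x\|_2\le1$. By strong convexity, an $\eta$-suboptimal point of \eqref{eq:obj} lies within Euclidean distance $2\sqrt{K\eta/\rho}$ of $\hw$. Its gap thus exceeds the bound \eqref{eq:main} by at most $4L\sqrt{K\eta/\rho}$.

\subsection{Lower Bounds}
Call an instance \emph{admissible} if $\mu(u)=u^2/2$, $|y|\le1$, Assumption~\ref{as} holds with $B=K=1$ and $L=2$, and every client has $N_j=n$ and $\rank\Sigma_j\le k$. The dimension $d$ is unrestricted. Take $\rho=0$ and put
\[
\psi=\min\Big\{1,\sqrt{\log(N/\delta)/n}\Big\}+k/n .
\]
Since the loss is bounded, Corollary~\ref{cor:worst} gives the rate $C\psi$ on admissible instances.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $N$ be even, $1\le k\le n$ and $0<\delta\le1/50$.
\begin{enumerate}
\item[(a)] For every $\nu$, some admissible instance has $\max_jR_j(\hw)-\max_jf_j(\hw)\ge c\psi$ with probability at least $\delta$.
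\item[(b)] For every learning rule with output $\bar w\in\W$, some admissible instance has $\max_jR_j(\bar w)-\min_{w\in\W}\max_jR_j(w)\ge c\psi$ with probability at least $\delta$.
\item[(c)] For every $\nu$, there is an admissible instance in which, with probability at least $1/50$, some exact minimizer $w$ of \eqref{eq:obj} has $\max_jR_j(w)-\max_jf_j(w)\ge c\sqrt{k/n}$.
\end{enumerate}
\end{theorem}

Part (b) and Corollary~\ref{cor:worst} identify $\psi$ as the minimax excess worst-client risk. Part (c) shows that a tie-breaking rule is needed. Since $\W\subset\W_1$ on admissible instances, it also rules out the fast rate uniformly over $\W_r$ at the value $r=K^2=1$ used in \cite{wu}. The proofs are in Appendix~\ref{app:lower}.

\section{Related Works}

\subsection{Distributionally Robust and Federated Learning}
The closest work is \cite{wu}, which extends to many clients the bound $\sqrt{\rank(\Sigma)/n}$ that Zhang et al.\ \cite{zhang} obtained from a quadratic approximation of mixup. The uniform convergence bounds of Mohri et al.\ \cite{mohri} and Diana et al.\ \cite{diana} also have the complexity under a square root. Haghtalab et al.\ \cite{haghtalab} study the different setting in which samples are requested adaptively. Liu et al.\ \cite{liu} obtain out-of-sample guarantees from the coverage of local ambiguity sets.

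Agarwal and Zhang \cite{agarwal} show that the worst-case risk of the empirical robust solution cannot in general converge faster than $n^{-1/2}$. For minimax regret with squared loss they prove a rate of the form $\sqrt{\mathrm{Reg}_*\,d/n}+d/n$, which is fast when the optimal regret $\mathrm{Reg}_*$ is small. Wegel et al.\ \cite{wegel} give localized bounds for semi-supervised multi-objective learning when the scalarized objective is strongly convex. We need neither condition, and our complexity term belongs to the individual client. Manoj and Patel \cite{manoj} use block Lewis weights, a relative of client leverage, to solve robust least squares efficiently.

\subsection{Mixup and Localization}
Carratino et al.\ \cite{carratino} observed that mixup leaves least squares with an intercept unchanged, which we use in one lower bound. We handle the dependence between mixed pairs by Hoeffding's permutation argument \cite{hoeffding}. Oh and Yun \cite{oh} use a related splitting for mixup.

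Step 2 adapts the data-dependent localization of Koltchinskii \cite{koltchinskii} and Bartlett et al.\ \cite{bbm}. For a single distribution, leverage-type quantities appear in the stability analyses \cite{koren,gonen}. Step 3 is inspired by the fact that ordered families of linear smoothers have dimension-free complexity \cite{kneip,bellec}. Our contribution is to show that the rest of a federation acts on each client as an ordered family of convex constraints, and to extract the leverage from the optimal weights.

\section{Conclusion}
For generalized linear models, the generalization gap of DRFLM at a client is bounded by a dimension-free sampling term plus that client's leverage divided by its sample size. Heterogeneity cannot push the leverage above the local rank, and the clients share the total dimension. The resulting worst-client rate is sharp. It remains open whether similar bounds hold for trained representations, or for mixture sets smaller than the simplex.

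\begin{thebibliography}{99}
\small
\bibitem{agarwal} A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. COLT, 2022.
\bibitem{bbm} P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. \emph{Ann. Statist.} 33:1497--1537, 2005.
\bibitem{bellec} P. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. ICML, 2020.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{carratino} L. Carratino, M. Ciss\'e, R. Jenatton, and J.-P. Vert. On mixup regularization. arXiv:2006.06049.
\bibitem{deng} Y. Deng, M. M. Kamani, and M. Mahdavi. Distributionally robust federated averaging. NeurIPS, 2020.
\bibitem{diana} E. Diana, W. Gill, M. Kearns, K. Kenthapadi, and A. Roth. Minimax group fairness: algorithms and experiments. arXiv:2011.03108.
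\bibitem{gonen} A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning: implications to exp-concave empirical risk minimization. \emph{JMLR} 18, 2018.
\bibitem{haghtalab} N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA} 58:13--30, 1963.
\bibitem{kneip} A. Kneip. Ordered linear smoothers. \emph{Ann. Statist.} 22:835--866, 1994.
\bibitem{koltchinskii} V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Ann. Statist.} 34:2593--2656, 2006.
\bibitem{koren} T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. NeurIPS, 2015.
\bibitem{liu} Y. Liu, Z. Li, P. You, and A. Cherukuri. Distributionally robust federated learning with multi-source data. arXiv:2609.20501.
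\bibitem{manoj} N. S. Manoj and K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252.
\bibitem{mohri} M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. ICML, 2019.
\bibitem{oh} J. Oh and C. Yun. Provable benefit of mixup for finding optimal decision boundaries. ICML, 2023.
\bibitem{wegel} T. Wegel, G. So, J. Park, and F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152.
\bibitem{wu} B. Wu, Z. Liang, Y. Han, Y. Bian, P. Zhao, and J. Huang. DRFLM: distributionally robust federated learning with inter-client noise via local mixup. arXiv:2204.07742.
\bibitem{mixup} H. Zhang, M. Ciss\'e, Y. Dauphin, and D. Lopez-Paz. mixup: beyond empirical risk minimization. ICLR, 2018.
\bibitem{zhang} L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani, and J. Zou. How does mixup help with robustness and generalization? ICLR, 2021.
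\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:upper} proves Theorem~\ref{thm:main} and its corollaries. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Proofs for the Generalization Guarantee}\label{app:upper}

\subsection{Normalization and Curvature of the Mixup Loss}
Replace $x,\ y,\ \mu(u),\ \rho,\ r$ by
\[
\frac{x}{KL},\qquad\frac yL,\qquad\frac{\mu(KLu)-\mu(0)}{KL^2},\qquad\frac{\rho}{K^2L^2},\qquad\frac{r}{K^2L^2}.
\]
This subtracts $\mu(0)$ from every loss and objective and then divides it by $KL^2$. It leaves $\hw$, $\hl$ and $h_j$ unchanged. In proving Theorem~\ref{thm:main} we may therefore assume
\[
K=L=1,\qquad B\le1,\qquad \mu(0)=0 .
\]
For every original or mixed sample, $u\mapsto\mu(u)-yu$ is then $1$-Lipschitz on $[-B,B]$, and $|f(w;z)|\le1$ on $\W$.

Until Section~\ref{sec:proof} we consider one client with $n$ samples and drop the index $j$, writing $\bar f$ for its training loss $f_j$. Put
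\[
F=\E\hat F,\qquad Z=F-\hat F=\E\tilde f-\tilde f,\qquad Z_0=R-\bar f .
\]
Thus $Z_0$ is the special case $\gamma\equiv1$ of $Z$.

Let $\kappa=2\E\gamma(1-\gamma)\le1/2$. For real sequences $(u_i)$ and $(v_i)$ with means $\bar u$ and $\bar v$, expanding the product gives
\begin{equation}\label{eq:mixid}
\frac1{n^2}\sum_{i,l}\E_\gamma\big(\gamma u_i+(1-\gamma)u_l\big)\big(\gamma v_i+(1-\gamma)v_l\big)=\frac{1-\kappa}{n}\sum_iu_iv_i+\kappa\,\bar u\bar v .
\end{equation}
Take $u_i=v_i=w^\top x_i$ and use the convexity of $\mu(u)-u^2/2$ on $[-B,B]$. It follows that
\begin{equation}\label{eq:curv}
\hat F-\tfrac14\|\cdot\|^2_{\hS+\rho I}\quad\text{and}\quad F-\tfrac14\|\cdot\|_\Sigma^2\quad\text{are convex on }\W,
\end{equation}
the second by taking expectations in the first.

We repeatedly use the following fact. If $\phi-\frac14\|\cdot\|_M^2$ is convex on a convex set $S$ and $v$ minimizes $\phi$ on $S$, then
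\begin{equation}\label{eq:growth}
\phi(w)-\phi(v)\ge\tfrac14\|w-v\|_M^2\qquad(w\in S).
\end{equation}
Indeed, $\phi(v)\le\phi(v+s(w-v))\le(1-s)\phi(v)+s\phi(w)-\frac14s(1-s)\|w-v\|_M^2$. Rearrange, divide by $s$ and let $s\downarrow0$.

\subsection{Concentration over Nested Sets}
We use two results from \cite[Theorem 2.1 and Lemma A.4]{bbm}. Let $\xi_1,\dots,\xi_m$ be i.i.d., and let $\mathcal G$ be a class of functions with values in $[-2,2]$ and variances at most $\sigma^2$. Let $\hat A=\E_\epsilon\sup_{g\in\mathcal G}\frac1m\sum_i\epsilon_ig(\xi_i)$, where the $\epsilon_i$ are independent uniform signs. For $s>0$, each of the following holds with probability at least $1-e^{-s}$:
\begin{align}
\sup_{g\in\mathcal G}\Big(\E g-\frac1m\sum_ig(\xi_i)\Big)&\le C\Big(\E\hat A+\sigma\sqrt{s/m}+s/m\Big),\label{eq:tal}\\
\E\hat A&\le2\hat A+Cs/m.\label{eq:radconc}
\end{align}
We also use the contraction inequality $\E_\epsilon\sup_{u\in U}\sum_i\epsilon_i\phi_i(u_i)\le\E_\epsilon\sup_{u\in U}\sum_i\epsilon_iu_i$, valid for bounded $U\subset\R^m$ and $1$-Lipschitz $\phi_i$ \cite[Theorem 11.6]{blm}.

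For a nonempty compact $S\subset\W$, define
\[
\hat\Rad(S)=\E_\epsilon\sup_{w,w'\in S}\frac1n\sum_i\epsilon_i(w-w')^\top x_i,\qquad\Rad(S)=\E\hat\Rad(S),\qquad D(S)=\sup_{w,w'\in S}\|w-w'\|_\Sigma .
\]
These lie in $[0,2]$ and increase with $S$. Write $\osc_SZ=\sup_SZ-\inf_SZ$.

\begin{lemma}\label{lem:one}
For fixed $S$, any mixing law and $s\ge1$, with probability at least $1-e^{-s}$,
\[
\osc_SZ\le C\big(\Rad(S)+D(S)\sqrt{s/n}+s/n\big).
\]
\end{lemma}
\begin{proof}
Let $n\ge2$ and $m=\lfloor n/2\rfloor\ge n/3$. Fix $\gamma\in[0,1]$ and a permutation $\pi$. The points $\xi_l=\gamma z_{\pi(2l-1)}+(1-\gamma)z_{\pi(2l)}$, $l\le m$, are i.i.d. Put
\[
Z_{\gamma,\pi}(w)=\E f(w;\xi_1)-\frac1m\sum_lf(w;\xi_l).
\]
Apply \eqref{eq:tal} to the functions $f(w;\cdot)-f(w';\cdot)$ with $w,w'\in S$. By the Lipschitz property and convexity of the square, their variances are at most $D(S)^2$.

Their Rademacher average is twice that of $\{f(w;\cdot):w\in S\}$. By contraction, it is at most that of the linear functions $(w-w')^\top x$ at the mixed features. By convexity of the supremum, the expectation of the latter is at most its value for $m$ unmixed samples. By Jensen's inequality this is at most $(n/m)\Rad(S)\le3\Rad(S)$.

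Integrating the tail bound \eqref{eq:tal} now gives
\begin{equation}\label{eq:mom}
\big\|\osc_SZ_{\gamma,\pi}\big\|_{L^s}\le C\big(\Rad(S)+D(S)\sqrt{s/n}+s/n\big).
\end{equation}
The same argument gives \eqref{eq:mom} for $Z_0$, for every $n\ge1$. Separating the diagonal terms of $\tilde f$ yields
\[
Z=\frac1nZ_0+\frac{n-1}n\,\E_{\gamma,\pi}Z_{\gamma,\pi},
\]
with $\gamma\sim\nu$ and $\pi$ uniform. The second term is absent if $n=1$. Since $\osc_S$ is a seminorm, Minkowski's inequality gives \eqref{eq:mom} for $Z$. Finally, $\PP(X>e\|X\|_{L^s})\le e^{-s}$ for any $X\ge0$.
\end{proof}

\begin{lemma}\label{lem:nested}
Let $(S_t)$ be a deterministic increasing family of nonempty compact subsets of $\W$, indexed by a set of reals. For $s\ge1$, with probability at least $1-27n^2e^{-s}$, for all $t$,
\[
\max\{\osc_{S_t}Z,\ \osc_{S_t}Z_0\}\le C\big(\hat\Rad(S_t)+D(S_t)\sqrt{s/n}+s/n\big).
\]
\end{lemma}
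\begin{proof}
Group the indices $t$ by the pair $(i,l)=(\lfloor n\Rad(S_t)\rfloor,\lfloor nD(S_t)\rfloor)$. There are at most $(2n+1)^2\le9n^2$ groups. Within one group, consider the events
\[
\Big\{\osc_{S_t}Z>C\Big(\frac{i+1}n+\frac{l+1}n\sqrt{\frac sn}+\frac sn\Big)\Big\},
\]
the same events for $Z_0$, and the events $\{2\hat\Rad(S_t)+Cs/n<i/n\}$. By Lemma~\ref{lem:one} and \eqref{eq:radconc}, each has probability at most $e^{-s}$.

Each of the three families is monotone in $t$. Its union is therefore the union of an increasing sequence of its members, and has probability at most $e^{-s}$. Take a union bound over families and groups. Outside these events, substitute $i/n\le2\hat\Rad(S_t)+Cs/n$ and $l/n\le D(S_t)$, and use $s\ge1$ to absorb the rounding terms.
\end{proof}

\subsection{Chaining along a Path}
For $p\ge1$ and $r\in(0,1]$, write
\[
q=p+\log n,\qquad p_r=p+\log(1/r).
\]

\begin{lemma}\label{lem:path}
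Let $T\subset\W$ be deterministic, with $|T|\le4n$, $F(T)\subset[-1,2]$, and
\begin{equation}\label{eq:holder}
\|v-v'\|_\Sigma^2\le4|F(v)-F(v')|\qquad(v,v'\in T).
\end{equation}
With probability at least $1-Ce^{-p}$, for all $v\in T$ and $r\in(0,1]$,
\[
|Z_0(v)|\le C\Big(\big(\|v\|_{\hS}+\sqrt r\big)\sqrt{\min\{p_r,q\}/n}+q/n\Big).
\]
\end{lemma}
\begin{proof}
For fixed $v,v'\in\W$, Bernstein's inequality shows that each of
\begin{align}
|Z_0(v)-Z_0(v')|&\le C\big(\|v-v'\|_\Sigma\sqrt{s/n}+s/n\big),\label{eq:b1}\\
\|v\|_\Sigma^2&\le2\|v\|_{\hS}^2+Cs/n\label{eq:b2}
\end{align}
fails with probability at most $2e^{-s}$. For \eqref{eq:b2} we use $(v^\top x)^2\in[0,1]$. Note also that $Z_0(0)=0$.

Let $I\ge0$ be the least integer with $4^{-I}\le q/n$. Then $I\le1+\log n$, so $p+2I\le3q$. For $0\le i\le I$, partition $T$ according to $\lfloor4^iF(v)\rfloor$. These partitions are nested, and level $i$ has at most $4^{i+1}$ cells. By \eqref{eq:holder}, each of them has $\Sigma$-diameter at most $2^{1-i}$. Let $\pi_iv$ be a fixed representative of the level-$i$ cell of $v$.

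Apply \eqref{eq:b1} with $s=p+2i$ to all pairs $(\pi_iv,0)$ and, for $i\ge1$, to all pairs $(\pi_iv,\pi_{i-1}v)$. There are at most $4^{i+1}$ pairs of each kind. With $s=q$, apply \eqref{eq:b1} to all pairs $(v,\pi_Iv)$ and \eqref{eq:b2} to all $v\in T$. Since $4<e^2$ and $|T|\le4n$, the total failure probability is at most $Ce^{-p}$.

For $1\le i\le I$, minimality of $I$ gives $(p+2i)/n\le3q/n\le12\cdot4^{-i}$. Hence
\[
|Z_0(\pi_iv)-Z_0(\pi_{i-1}v)|\le C2^{-i}\sqrt{(p+2i)/n},\qquad|Z_0(v)-Z_0(\pi_Iv)|\le Cq/n .
\]
Summing from any starting level $i_0\le I$, we get
\[
|Z_0(v)|\le C\Big(\big(\|v\|_\Sigma+2^{-i_0}\big)\sqrt{(p+2i_0)/n}+q/n\Big).
\]
Choose $i_0=\min\{I,\lceil\log_4(1/r)\rceil\}$. Then $2^{-i_0}\le\sqrt r+\sqrt{q/n}$ and $p+2i_0\le3\min\{p_r,q\}$. Together with \eqref{eq:b2}, this proves the lemma.
\end{proof}

\subsection{One Client under Nested Constraints}

\begin{proposition}\label{prop}
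Let $\tau:\W\to\R$ be deterministic, with closed convex sublevel sets $\cC_t=\{\tau\le t\}$, and let $p\ge1$. With probability at least $1-Ce^{-p}$ the following holds. Whenever $\hw\in\W$ and a matrix $M\succeq\hS$ satisfy $\rho\|\hw\|_2^2\le4$ and
\begin{equation}\label{eq:cert}
\hat F(w)-\hat F(\hw)\ge\tfrac14\|w-\hw\|_M^2\qquad\text{for all }w\in\cC_{\tau(\hw)},
\end{equation}
we have, for every $r\in(0,1]$ with $r\ge\|\hw\|_{\hS}^2$,
\[
|Z_0(\hw)|\le C\left(\sqrt{\frac{r\,p_r}n}+\frac{\tr(M^\dagger\hS)+p_r}n\right).
\]
\end{proposition}
The event does not depend on $\hw$ or $M$, so both may be chosen after seeing the data.

\begin{proof}
\emph{The event.} Let $\mathcal A$ be the set of multiples of $1/n$ in $[\min_\W F,2]$. Since $F\ge-1$, we have $|\mathcal A|\le4n$. For $a\in\mathcal A$, the lower semicontinuous function $\tau$ attains its minimum $t_a$ on the nonempty compact set $\{F\le a\}$. Fix a minimizer $v_a$ of $F$ over $\cC_{t_a}$, so that $F(v_a)\le a$. Put
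\[
S_{t,a}=\{w\in\cC_t:F(w)\le a\}\qquad(t\ge t_a).
\]
These sets are compact and convex, increase with $t$, and contain $v_a$.

If $t_a\le t_b$, then $v_a\in\cC_{t_b}$, and \eqref{eq:curv} and \eqref{eq:growth} give $\|v_a-v_b\|_\Sigma^2\le4(F(v_a)-F(v_b))$. So Lemma~\ref{lem:path} applies to $T=\{v_a:a\in\mathcal A\}$. For each $a$, apply also Lemma~\ref{lem:nested} to $(S_{t,a})_t$ with $s=3q$. The total failure probability is at most $Ce^{-p}+108n^3e^{-3q}\le Ce^{-p}$. The rest of the proof is deterministic.

\emph{Localization.} Since $\rho\|\hw\|_2^2\le4$, we have $F(\hw)\le2$. Let $a$ be the least element of $\mathcal A$ with $a\ge F(\hw)$. Then $t_a\le\tau(\hw)$, and $S=S_{\tau(\hw),a}$ contains both $\hw$ and $v_a$. Put
\[
\omega=\osc_SZ+1/n,\qquad h=\tr(M^\dagger\hS).
\]
For $w\in S$, condition \eqref{eq:cert} gives
\begin{equation}\label{eq:sandwich}
\tfrac14\|w-\hw\|_M^2\le F(w)-F(\hw)+Z(\hw)-Z(w)\le\omega .
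\end{equation}
Thus $S$ has $M$-diameter at most $4\sqrt\omega$. Every $x_i$ lies in the range of $M$, because $M\succeq\hS$. By Cauchy--Schwarz,
\[
\hat\Rad(S)\le4\sqrt\omega\;\E_\epsilon\Big\|\frac1n\sum_i\epsilon_ix_i\Big\|_{M^\dagger}\le4\sqrt{\omega h/n}.
\]
The middle expression in \eqref{eq:sandwich} is nonnegative, so $F(w)\ge F(\hw)-\osc_SZ\ge a-\omega$ on $S$. Hence $F$ varies by at most $\omega$ on $S$. Applying \eqref{eq:growth} at a minimizer of $F$ over $S$ gives $D(S)\le4\sqrt\omega$. The conclusion of Lemma~\ref{lem:nested} now reads
\[
\max\{\omega,\ \osc_SZ_0\}\le C\Big(\sqrt{\omega(h+q)/n}+q/n\Big).
\]
Solving for $\omega$ and substituting back, we obtain
\[
\omega\le C(h+q)/n,\qquad|Z_0(\hw)-Z_0(v_a)|\le C(h+q)/n .
\]

\emph{Conclusion.} By \eqref{eq:sandwich} and $M\succeq\hS$, we have $\|v_a\|_{\hS}\le\sqrt r+2\sqrt\omega$. Lemma~\ref{lem:path} then gives
\[
|Z_0(v_a)|\le C\big(\sqrt{rp_r/n}+(h+q)/n\big).
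\]
Finally, $\log n=\log(1/r)+\log(nr)\le\log(1/r)+\sqrt{nr}$. So $q/n\le p_r/n+\sqrt{r/n}$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Fix $j$ and condition on the data of all other clients. Put
\[
G=\max_{i\ne j}\hat F_i,\qquad G_*=\min_\W G,\qquad\Phi=\max\{G,\hat F_j\},
\]
so that $\hw$ is the least-norm minimizer of $\Phi$. Define
\[
\tau(w)=\begin{cases}G(w)-G_*,&G(w)>G_*,\\ \|w\|_2-\max_{v\in\W}\|v\|_2,&G(w)=G_*.\end{cases}
\]
For $t\ge0$, the sublevel set $\cC_t$ is $\{G\le G_*+t\}$. For $t<0$, it is the intersection of $\{G=G_*\}$ with a Euclidean ball, or is empty. All these sets are closed and convex, and $\tau$ does not involve the data of client $j$. So Proposition~\ref{prop} applies conditionally. We verify its hypotheses.

First, $-1+\frac\rho4\|\hw\|_2^2\le\Phi(\hw)\le\Phi(0)=0$, which gives $\rho\|\hw\|_2^2\le4$. Write $\cC=\cC_{\tau(\hw)}$, and note that $G\le G(\hw)$ on $\cC$.

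\nosection{The point $\hw$ minimizes $\hat F_j$ on $\cC$}
Suppose that $w\in\cC$ has $\hat F_j(w)<\hat F_j(\hw)$. If $G(\hw)>G_*$, move $w$ a little towards a minimizer of $G$. By convexity the new point has $G<G(\hw)$, and by continuity it still has $\hat F_j<\hat F_j(\hw)$. This contradicts the minimality of $\Phi(\hw)$. If $G(\hw)=G_*$, then $w\ne\hw$ is a minimizer of $\Phi$ with $\|w\|_2\le\|\hw\|_2$. This contradicts the uniqueness of the least-norm point of a convex set. By \eqref{eq:curv} and \eqref{eq:growth}, it follows that
\begin{equation}\label{eq:g1}
\hat F_j(w)-\hat F_j(\hw)\ge\tfrac14\|w-\hw\|_{\hS_j}^2\qquad(w\in\cC).
\end{equation}

\nosection{The other clients add curvature}
By the minimax theorem, $(\hw,\hl)$ is a saddle point of \eqref{eq:obj}. So $\hw$ minimizes $\sum_i\hl_i\hat F_i$ on $\W$, and $\hat F_i(\hw)=\Phi(\hw)$ whenever $\hl_i>0$. For $w\in\cC$ and any such $i\ne j$,
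\[
\hat F_i(w)\le G(w)\le G(\hw)\le\Phi(\hw)=\hat F_i(\hw).
\]
Applying \eqref{eq:curv} and \eqref{eq:growth} to the weighted sum, we get
\begin{equation}\label{eq:g2}
\tfrac14\|w-\hw\|_Q^2\le\sum_i\hl_i\big(\hat F_i(w)-\hat F_i(\hw)\big)\le\hl_j\big(\hat F_j(w)-\hat F_j(\hw)\big)\qquad(w\in\cC).
\end{equation}

If $\hl_j>0$, then \eqref{eq:cert} holds with $M=Q/\hl_j\succeq\hS_j$, and $\tr(M^\dagger\hS_j)=h_j$.

If $\hl_j=0$, then \eqref{eq:g2} gives $\|w-\hw\|_Q=0$ on $\cC$. By \eqref{eq:g1}, condition \eqref{eq:cert} holds with $M_s=\hS_j+sQ$ for every $s>0$. On the range of $Q+\hS_j$, choose a basis in which the quadratic forms $Q$ and $\hS_j$ are $\operatorname{diag}(\beta_l)$ and $\operatorname{diag}(1-\beta_l)$, with $\beta_l\in[0,1]$. As $s\to\infty$,
\[
\tr(M_s^\dagger\hS_j)=\sum_l\frac{1-\beta_l}{1-\beta_l+s\beta_l}\ \longrightarrow\ \#\{l:\beta_l=0\}=\rank(Q+\hS_j)-\rank Q=h_j .
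\]

In both cases, Proposition~\ref{prop} gives its bound with $h_j$ in place of the trace, simultaneously for all $\hl$ and $r$. Take $p=\log(CN/\delta)$, integrate over the other clients' data, and take a union bound over $j$. Since $N/\delta\ge2$, we have $p_r\le C\ell_r$. Undoing the normalization gives \eqref{eq:main}.\qed

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Deleting one sample lowers $X=\rank\hS_j$ by $0$ or $1$, and at most $X$ samples lower it. So $X$ is self-bounding, and
\[
\PP(X\ge\E X+t)\le\exp\big(-t^2/(2\E X+2t/3)\big)
\]
by \cite[Theorem 6.12]{blm}. With probability at least $1-\delta/3$, therefore, $\rank\hS_j\le2k_j+3\log(3N/\delta)$ for all $j$. Combine this with \eqref{eq:lev1} and Theorem~\ref{thm:main}, used with $r=B^2$ and $\delta/3$, to obtain \eqref{eq:worst}.

Now let $\gamma\equiv1$ and $\rho=0$, and let $w^*$ minimize $\max_jR_j$ on $\W$. Then $\max_jf_j(\hw)\le\max_jf_j(w^*)$. By Hoeffding's inequality, with probability at least $1-\delta/3$, every $j$ has $f_j(w^*)\le R_j(w^*)+LB\sqrt{2\log(3N/\delta)/N_j}$.
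\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
Almost surely $\rank(\sum_j\hS_j)\le d_0$. If $\rho>0$, then $Q$ is invertible, and \eqref{eq:pool} follows by averaging \eqref{eq:main} over $J$ and using \eqref{eq:lev2}.

For $\rho=0$, let $\hw_l$ be the solution with ridge parameter $1/l$, and let $\Phi=\max_j\tilde f_j$. Comparing $\hw_l$ with $\hw$ in the penalized objective gives
\[
\|\hw_l\|_2\le\|\hw\|_2,\qquad\Phi(\hw_l)\le\Phi(\hw)+\|\hw\|_2^2/(4Kl).
\]
Every limit point of $(\hw_l)$ is thus a least-norm minimizer of $\Phi$, so $\hw_l\to\hw$. For each $l$, with probability at least $1-\delta$, the point $\hw_l$ satisfies \eqref{eq:pool} for all $J$. By the reverse Fatou lemma, this happens for infinitely many $l$ with probability at least $1-\delta$. Continuity then gives \eqref{eq:pool} for $\hw$.

For the last claim, let $J$ consist of $m$ clients that share the law of a client maximizing $R_j(\hw)$. Then $\max_jR_j(\hw)-\max_jf_j(\hw)\le\frac1m\sum_{j\in J}(R_j(\hw)-f_j(\hw))$.
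\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}
For parts (a) and (b) it suffices to obtain each of the two terms of $\psi$ separately, since the larger is at least $\psi/2$.

Let $U_n$ be a sum of $n$ independent uniform signs. Since $\E U_n^4\le3n^2$, the Paley--Zygmund inequality and symmetry give
\begin{equation}\label{eq:pz}
\PP(U_n\ge\sqrt n/2)\ge3/32>1/11 .
\end{equation}
For an integer $1\le m\le n$, split the signs into $m$ blocks of size at least $n/(2m)$ and apply \eqref{eq:pz} to each block. This yields
\begin{equation}\label{eq:blocks}
\PP\big(U_n\ge\sqrt{nm/8}\big)\ge11^{-m}.
\end{equation}

\subsection{The Confidence Term}
Pair the clients, and let
\[
\W=\{w\in[0,1]^N:\ w_{2i-1}+w_{2i}\le1\text{ for all }i\le N/2\}.
\]
Take $b\in[0.4,0.6]^N$ with $b_{2i-1}+b_{2i}=1$. Client $j$ has $x=e_j$ and a label in $\{1/2,1\}$ with mean $b_j/2+1/(4b_j)$. These instances are admissible.

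\nosection{Part (a)}
Let all $b_j=1/2$, so the labels are uniform. Let $\bar y_j$ be the mean label of client $j$. The features of each client are constant, so $\tilde f_j(w)=f_j(w)=w_j^2/2-\bar y_jw_j$ for every $\nu$.

Evaluating at $w=b$ shows that the optimal value $\hat v$ of \eqref{eq:obj} is at most $-1/8$. Since $f_j(w)\ge-w_j$, every $\hw_j$ is at least $1/8$. Moreover $f_j(\hw)=\hat v$ for every $j$, because otherwise a small decrease of $\hw_j$ would give a minimizer of smaller norm. Therefore
\[
\max_jR_j(\hw)-\max_jf_j(\hw)=\max_j\,(\bar y_j-3/4)\,\hw_j .
\]
The variables $4n(\bar y_j-3/4)$ are independent copies of $U_n$. Take $m=\min\{n,\lfloor\log_{11}(N/(2\delta))\rfloor\}\ge1$. By \eqref{eq:blocks}, at least one of them reaches $\sqrt{nm/8}$ with probability at least $1-(1-2\delta/N)^N\ge\delta$. On that event the gap is at least $c\sqrt{m/n}\ge c\min\{1,\sqrt{\log(N/\delta)/n}\}$.

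\nosection{Part (b)}
Direct expansion gives
\[
R_j(w)+\tfrac14=\tfrac12(b_j-w_j)\Big(\frac1{2b_j}-w_j\Big).
\]
This vanishes at $w=b$, and it is at least $(b_j-w_j)/9$ when $w_j\le b_j$. The pair constraints give $\max_j(b_j-w_j)=\|w-b\|_\infty$ on $\W$. So the excess worst-client risk of $w$ is at least $\|w-b\|_\infty/9$.

Put $\varepsilon=\frac1{10}\min\{1,\sqrt{\log(N/\delta)/n}\}$. Let $b^{(0)}$ have all entries $1/2$. For $1\le j\le N$, obtain $b^{(j)}$ from it by adding $\varepsilon$ to entry $j$ and subtracting $\varepsilon$ from its partner. Let $\PP_j$ be the corresponding law of the data.

Only two clients change. For each, the probability of the label $1$ moves from $1/2$ by at most $2.2\varepsilon$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
\mathrm{KL}(\PP_j\,\|\,\PP_0)\le40n\varepsilon^2\le0.4\log(N/\delta).
\]
The events $E_j=\{\|\bar w-b^{(j)}\|_\infty<\varepsilon/2\}$, $0\le j\le N$, are disjoint. Suppose that $\PP_j(E_j)>1-\delta$ for all $j$. Then $\PP_0(E_j)\le\delta/N$ for some $j\ge1$, and data processing gives
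\[
\mathrm{KL}(\PP_j\,\|\,\PP_0)\ge(1-\delta)\log(N/\delta)-\log2\ge0.5\log(N/\delta),
\]
a contradiction. So in one of these instances the excess risk is at least $\varepsilon/18$ with probability at least $\delta$.

\subsection{The Complexity Term}
Let $\W=[-1,1]^{k+1}$, and let the feature of client $1$ be uniform on $\{e_1,\dots,e_k\}$. We call its samples with $x=e_a$ \emph{cell} $a$. Let $n_a$ be their number and $\bar y_a$ their mean label, with $\bar y_a=0$ for an empty cell. By \eqref{eq:mixid},
\begin{equation}\label{eq:sq}
\tilde f_1(w)=(1-\kappa)f_1(w)+\kappa\big(\bar u^2/2-\bar y\bar u\big),\qquad\bar u=\sum_a\frac{n_a}nw_a,\quad\bar y=\sum_a\frac{n_a}n\bar y_a .
\end{equation}

In parts (a) and (c), the labels of client $1$ are determined by uniform signs independent of the features. Call cell $a$ \emph{good} if $1\le n_a\le4n/k$ and its signs sum to at least $\sqrt{n_a}/2$. By $k\le n$, Markov's inequality and \eqref{eq:pz}, each cell is good with probability at least $(1-e^{-1}-\frac14)\frac3{32}>0.035$. The number of good cells is at most $k$. Hence the event $\mathcal E$ that at least $k/100$ cells are good has probability at least $0.025>1/50$.

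\nosection{Part (a)}
Let the labels of client $1$ be the signs themselves, and give all other clients the constant sample $(e_{k+1},1)$. Those clients attain the smallest possible loss $-1/2$ on a separate coordinate, so the optimal value is $\hat v=\min\tilde f_1$, and $\hw$ minimizes $\tilde f_1$.

The choice $w_a=\bar y_a$ minimizes both terms of \eqref{eq:sq}, so $\hw$ does too. With $V=\sum_an_a\bar y_a^2/n$, we get $f_1(\hw)=-V/2$ and $\hat v\le-V/4$. For $j\ge2$, we have $f_j(\hw)=\tilde f_j(\hw)\le\hat v$. Since $R_1\ge0$, the gap is at least $V/4$. On $\mathcal E$ this is at least $k/(1600n)$.

\nosection{Part (b)}
Keep the other clients as in part (a). We use Assouad's argument. For $\sigma\in\{\pm1\}^k$, give client $1$ labels in $\{\pm1\}$ with $\E[y\mid x=e_a]=\varepsilon\sigma_a$, where $\varepsilon^2=k/(6n)$. The optimal worst-client risk is $-\varepsilon^2/2$, and the excess risk of $w$ is at least $\frac1{2k}\sum_{a\le k}(w_a-\varepsilon\sigma_a)^2$.

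Flipping one $\sigma_a$ changes the law of the data by a Kullback--Leibler divergence of
\[
\frac nk\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3n\varepsilon^2}k=\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\sigma$, each event $\{\bar w_a\sigma_a\le0\}$ therefore has probability at least $1/4$. For some $\sigma$, the expected number of such coordinates is at least $k/4$, and so their number is at least $k/8$ with probability at least $1/8$. The excess risk is then at least $\varepsilon^2/16=k/(96n)$.

\subsection{Failure of Uniform Bounds}
It remains to prove part (c). Keep $\W$ and the features of client $1$. Its label is now $1/2$ when the sign is positive and $0$ otherwise. All other clients have $x=0$, so their losses vanish identically. The minimizers of \eqref{eq:obj} are then exactly the points with $\tilde f_1(w)\le0$.

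Set $w_a=2\bar y_a$ on good cells, and set all other coordinates to $0$. Then $w\in\W$, $f_1(w)=0$ and $0\le\bar u\le2\bar y$. By \eqref{eq:sq}, $w$ is a minimizer, and $\max_jf_j(w)=0$. On a good cell,
\[
\bar y_a-\frac14\ge\frac1{8\sqrt{n_a}}\ge\frac1{16}\sqrt{\frac kn}.
\]
On the event $\mathcal E$, therefore,
\[
R_1(w)=\frac1k\sum_{a\text{ good}}2\bar y_a\Big(\bar y_a-\frac14\Big)\ge\frac1{3200}\sqrt{\frac kn}.
\]
This completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
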